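# Entrainment fails on an open set of parameters in the singular limit of an auditory streaming circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating high and low tones are heard either as one stream or as two. Ferrario and Rankin explained these percepts by periodic states of two neural populations coupled through fast excitation and slow delayed inhibition. For delays shorter than both a tone and the gap between tones, they classified the 1:1 locked states, assuming that the input can overcome full inhibition. We show that this assumption cannot be relaxed by any fixed amount, even if locking of arbitrary order is admitted.

For every such timing and sufficiently slow inhibition, we construct an open set of parameters that violates the assumption by as little as desired. On this set every solution of the singular limit (Heaviside gain, fast time constant $\tau\to0$) ends on a rigid rotation of a circle. At almost every point of the set, and at every rational point, the limit has no periodic state of any period. The fraction of tones to which both populations respond is an affine function of the repetition time, with no plateaus.

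For the same parameters and small $\tau>0$, this fraction is recovered under vanishing noise, and the number of response patterns grows exponentially instead of linearly. Under one further inequality, every solution is sensitive to perturbations of size $O(\tau\log(1/\tau))$.

## 1 Introduction

A listener who follows one sound source among several relies on its rhythm as well as its pitch. Models in which neural activity tracks rhythm usually take entrainment for granted: a periodic stimulus should evoke a periodic response, possibly at a multiple of the stimulus period. Perception can then be studied by listing the locked states. Here we ask how far such a list can reach.

### 1.1 Auditory streaming and locked states

A tone sequence ABAB… can be perceived as integrated or as segregated, depending on its rate and on the pitch difference [3]. Ferrario and Rankin [1] reproduced this dependence with two units that excite each other quickly and inhibit each other slowly, after a delay. They identified each percept with a pattern of threshold crossings that repeats with the stimulus.

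Their biologically relevant case has a delay shorter than the tone. They treat it under the condition
$$c-b\ge\theta, \tag{1}$$
where $c$ is the input strength, $b$ the strength of inhibition and $\theta$ the threshold.

### 1.2 Existing results on the model

The 1:1 locked states are classified in [1] for long delays, and for short delays under (1). The sequel [2] proves the existence of $n$:1 locked states, which skip cycles or switch between 1:1 patterns and accumulate in cascades. All these states are periodic. This leaves open whether a sufficiently long list of locked states describes the circuit for almost all parameters. We show that in the singular limit it does not.

### 1.3 Theoretical framework

Forced leaky threshold models typically respond along a devil's staircase, with a plateau at each rational firing ratio [4, 5, 6]. The classical exception is the perfect integrator [7]. Likewise, an ideal sigma–delta modulator is a rigid rotation, but a leak in its integrator creates plateaus [8]. In both examples the absence of locking depends on setting a parameter exactly to zero.

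We find the sigma–delta rule inside a circuit in which every variable leaks. No parameter has to take an exact value, because the integrated quantity is the time at which a unit switches off. The resulting sequences are the Sturmian words of Morse and Hedlund [9].

We use the slow-fast decomposition of [1]. Reducing delay equations with step nonlinearities to interval maps is an established technique [10]. So is obtaining symbolic dynamics from a steep branch that the singular limit replaces by a jump [11].

### 1.4 Outline

Section 2 gives the model and the parameter region, and Section 3 illustrates the mechanism. Section 4 derives the singular dynamics, and Section 5 proves the failure of entrainment. Section 6 treats the delay equations with $\tau>0$. Three technical proofs are in the Supplementary Material.

## 2 The mathematical model

The model of [1] is
$$
\begin{aligned}
\tau\dot u_A&=-u_A+H\big(au_B-bs_B(t-D)+i_A(t)\big),\\
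\dot s_A&=H(u_A)(1-s_A)/\tau-s_A/\tau_i,
\end{aligned}\tag{2}
$$
together with the same equations with A and B exchanged. Here $H(v)=1$ for $v\ge\theta$ and $H(v)=0$ otherwise. All parameters are positive and $\theta<1$.

We call the Heaviside term in the first equation the *drive* of the unit, and its argument the *input*. Solutions are absolutely continuous, take values in $[0,1]^4$ and satisfy (2) almost everywhere. They exist by the method of steps and monotone iteration. We do not assume uniqueness.

### 2.1 Model inputs

We write $T$ for the tone duration and $R$ for the repetition time ($TD$ and $TR$ in [1]). Tone $k$ occupies $[kR,kR+T]$. The pair $(i_A,i_B)$ equals $(c,d)$ during even (A) tones, $(d,c)$ during odd (B) tones, and $(0,0)$ otherwise. Throughout we assume the short-delay timing
$$D<T<R-D. \tag{3}$$

Within a tone, P denotes the unit that receives $c$ and Q the unit that receives $d$. A unit *responds* if its activity reaches $\theta$ during the tone. A tone is SILENT, SOLO or JOINT if zero, one or two units respond. The *response pattern* records which units respond to each tone.

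### 2.2 The parameter region

Define three levels of inhibition and the corresponding recovery times:
$$\sigma_c=\frac{c-\theta}{b},\quad \sigma_a=\frac{a+d-\theta}{b},\quad \sigma_d=\frac{d-\theta}{b},\qquad L_j=D+\tau_i\log\frac1{\sigma_j}\quad(j=c,a,d).$$
For even integers $2\le m<n$ put
$$\alpha=L_d+D-nR,\qquad \beta=mR-D-L_a,\qquad \gamma=L_c-(m-1)R,\qquad \xi=T-\gamma .$$

**Definition 2.1.** $U_{m,n}$ is the open set of parameters $(a,b,c,d,\theta,\tau_i,D,T,R)$ satisfying (3) and

- (H1) $a<\theta<d<c$ and $a+c-b>\theta$;
- (H2) $\alpha>0$, $\;0<\beta<D$, $\;\xi-\beta>D$ and $\xi+\alpha<\min(T,2D+\beta)$;
- (H3) $T+L_a>2R+D$.

Theorem 10 also uses

- (H4) $\displaystyle \frac\alpha\beta>2+\frac{e^{mR/\tau_i}-1}{e^{(R-T-D)/\tau_i}-1}$.

**Remark 2.1 (consequences of the constraints).** Condition (H1) implies the standing assumptions $a-b<\theta\le c$ and $d\le c$ of [1]. From (3) and (H2) we get $\alpha<D$, $\;0<\gamma<T-D$ and
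$$L_a-L_c=(R-T)+(\xi-\beta-D)>D .$$
Hence
$$R<L_c<L_a<L_d,\qquad \sigma_d<\sigma_a<\sigma_c<e^{-T/\tau_i}. \tag{4}$$

## 3 A motivating example

With times in milliseconds, take
$$R=100,\quad T=30,\quad D=10,\quad \tau_i=400,\quad \theta=0.5,$$
$$a=0.389,\quad b=1.5,\quad c=1.646,\quad d=1.07 .$$
Then $L_c\approx117.7$, $L_a\approx188.9$ and $L_d\approx397.0$. For $(m,n)=(2,4)$ we obtain $\alpha\approx7.034$, $\beta\approx1.068$ and $\xi\approx12.325$. Conditions (H1)–(H4) all hold.

Suppose both units respond to the A tone at time 0, and A turns OFF at $X=15$. Unit B recovers at $X+L_c\approx132.7$, too late for its own tone. In the next A tone, A turns ON at once and B joins it at $X+L_a$. One delay later B turns A OFF, at $200+X-\beta$. The OFF time has moved earlier by $\beta$.

After three such steps $X\approx11.8$, and B recovers just before its tone ends. It now masks A, and only B responds until time $X+L_d\approx408.8$. Then the weak input $d$ turns B ON during an A tone, B recruits A, and both turn OFF at $400+X+\alpha$.

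The OFF time therefore moves by $-\beta$ or by $+\alpha$, and the stimulus never resets it. We will see that $\alpha/\beta$ is irrational, so the response never repeats.

## 4 Dynamics during the active tone intervals

This section and the next concern the singular limit of [1, Section 4]. Each unit is ON ($u=1$) or OFF ($u=0$), and switches instantly when its input crosses $\theta$. Its synaptic variable equals 1 while it is ON, and otherwise decays at rate $1/\tau_i$. Responses of zero length are not counted.

We first note that the description in [1] is global under (1).

**Lemma 1 (strong input).** *Assume (1), (3) and $a-b<\theta$. Then every singular solution is $2R$-periodic after finitely many tones.*

*Proof.* As shown in [1, Section 8], P is ON throughout each tone and both units are OFF between tones. If $a+d-b\ge\theta$, then Q is ON throughout each tone too.

Otherwise Q, if it responds, turns OFF at time $D$ after the onset. Its response depends only on the last OFF time of P. Relative to the onset, this is $D-R$ if P responded to the previous tone, and $T-2R$ if it did not. So the indicator of a response by Q evolves under a map $F:\{0,1\}\to\{0,1\}$. Every such map satisfies $F^3=F$. ∎

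From now on the parameters lie in $U_{m,n}$. Since $a<\theta$, both units are OFF between tones. Measure time from the onset of a tone. By (3) its state is a pair $x,y\in[-\infty,T-R]$ of *OFF times*, defined by
$$s_P(t)=e^{-(t-x)/\tau_i},\qquad s_Q(t)=e^{-(t-y)/\tau_i},\qquad -D\le t\le0. \tag{5}$$
Let $X,Y$ be the OFF times of P and Q after the tone, on the same clock. The next tone then has state $(Y-R,X-R)$. Put
$$p=\max\{0,\min(y+L_c,\,x+L_d)\},\qquad q=\max(p,\,x+L_a),$$
$$p^*=\min(p+D,T),\qquad q^*=\min(q+D,T).$$

**Lemma 2 (tone map).** *The tone is*

- *SILENT if $p\ge T$, with $(X,Y)=(x,y)$;*
- *SOLO if $p<T$ and $q\ge p^*$, with $(X,Y)=(T,y)$;*
- *JOINT if $q<p^*$, with $(X,Y)=(q^*,p^*)$.*

*In a SOLO tone $y+L_c\le p$. After a JOINT tone $D\le Y\le X\le T$.*

*Proof.* Neither input reaches $\theta$ before $p$. If $p<T$, then P turns ON at $p$, either by itself or because Q does and $a+c-b>\theta$. With P ON, unit Q can turn ON once $t\ge x+L_a$.

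By (4), a unit that has been ON keeps $s>\sigma_c>\sigma_a$ for the rest of the tone. So Q is OFF from $p+D$ onwards, and it responds exactly when $q<p^*$.

If $y+L_c\le p$, then P needs no excitation. It stays ON until the tone ends or inhibition from Q arrives at $q+D$. Otherwise $x+L_d\le p$, so $q=p$ and both units turn OFF at $p^*$. ∎

**Lemma 3 (masking).** *Suppose B alone responds to a B tone, and let $t_A$ be the last OFF time of A. Then SILENT and SOLO tones alternate until the first subsequent A tone that ends after $t_A+L_d$. That tone is JOINT, with $p=q=\max(0,x+L_d)$. The same holds with A and B exchanged.*

*Proof.* The tone after a SOLO tone has $y+L_c=T-R+L_c>T$. It is therefore SILENT unless $x+L_d<T$, in which case it is JOINT as stated.

If it is SILENT, the following tone has $y+L_c<T-2R$, since this quantity was below $T$ in the SOLO tone. Thus $p=0$, while $x+L_a=T-2R+L_a>D$ by (H3). That tone is SOLO, and the argument repeats. ∎

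**Lemma 4 (cycles).** *From any state, a JOINT tone occurs within a bounded number of tones. If a JOINT tone leaves OFF times $X,Y$, the next JOINT tone and its OFF times are as follows.*

| Cycle | Condition | Tones later | $X'$ | $Y'$ |
|---|---|---|---|---|
| UP | $X<\xi$ | $n$ | $X+\alpha$ | $X+\alpha$ |
| DOWN | $\xi\le X<2D+\beta$ | $m$ | $X-\beta$ | $D$ |
| RESET | $X\ge 2D+\beta$ | $n+1$ | $D$ | $D$ |

*Proof.* After $m-1$ SILENT tones we have $y+L_c\le T+\gamma-R<T$, so the next tone is not SILENT. If it is SOLO, Lemma 3 gives a JOINT tone within $n+1$ further tones. This proves the first claim.

By symmetry, let the given JOINT tone be tone 0. Tones $1,\dots,m-2$ end before $L_c$, so they are SILENT. In tone $m-1$,
$$y+L_c=X+\gamma,\qquad x+L_a=Y+R-D-\beta\ge R-\beta>T. \tag{6}$$
This tone is SOLO if $X<\xi$ and SILENT otherwise.

*Case $X<\xi$.* We have $X+L_d=nR+(X-D+\alpha)$ and $\alpha\le X-D+\alpha<T-D$. By Lemma 3 the next JOINT tone is tone $n$, with $p=q=X-D+\alpha$. This gives the first row.

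In the remaining cases tone $m$ has
$$y+L_c=Y+\gamma-R<T,\qquad x+L_a=X-D-\beta>0,\qquad x+L_d>T .$$

*Case $\xi\le X<2D+\beta$.* Here $Y+\gamma-R<2D+\beta+T-\xi-R<T+D-R<0$. So $p=0$ and $q=X-D-\beta<D$, which gives the second row.

*Case $X\ge2D+\beta$.* Since $Y\le X$, we have $x+L_a-p\ge\min(X-D-\beta,\,L_a-L_c)\ge D$. So A responds alone. As $nR<Y+L_d<nR+T$, Lemma 3 shows that the next JOINT tone is tone $n+1$, with $p=q=0$. ∎

## 5 Aperiodic states

**Theorem 5 (failure of entrainment).**

1. *Fix $\theta\in(0,1)$, $b>0$, $\varepsilon>0$ and any timing satisfying (3). For every sufficiently large $\tau_i$ there are $a,c,d$ such that the parameters lie in $U_{4,8}$, satisfy (H4), and have $c-b>\theta-\varepsilon$. If $T>2D$, the same holds for $U_{2,4}$.*

2. *At every point of $U_{m,n}$, every singular solution consists of UP and DOWN cycles after a bounded number of tones. The OFF time $X$ then rotates by $\alpha$ on a circle of length $\alpha+\beta$. The fraction of JOINT tones tends to*
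$$\nu=\frac{\alpha+\beta}{m\alpha+n\beta}=\frac{L_d-L_a-(n-m)R}{m(L_d+D)-n(L_a+D)}. \tag{7}$$
*Only $O(N)$ response patterns occur over $N$ consecutive tones.*

3. *If $\alpha/\beta$ is irrational, no response pattern is eventually periodic. This is the case at almost every point of $U_{m,n}$, and at every point with rational coordinates. If $\alpha/\beta$ is rational, there is a continuum of periodic states.*

*Proof.* 1. Choose $0<\alpha<\min(D,T-D)$, put $\xi=D+2\beta$, and take $\beta>0$ small. Then (H2) holds and
$$\alpha/\beta>2+mR/(R-T-D).$$
Condition (H3) follows from $R>2D$ when $m=4$, and it reads $T>2D+\beta$ when $m=2$.

These choices fix $L_c<L_a<L_d$. We realize them by setting $\sigma_j=e^{-(L_j-D)/\tau_i}$ and
$$c=\theta+b\sigma_c,\qquad d=\theta+b\sigma_d,\qquad a=b(\sigma_a-\sigma_d).$$
As $\tau_i\to\infty$ we have $a\to0$ and $c-b\to\theta$, and (H4) eventually holds. Finally,
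$$\frac{a+c-b-\theta}{b}=\frac{L_d+D-L_a-L_c}{\tau_i}+O(\tau_i^{-2}).$$
This is eventually positive, because $L_d+D>nR=2mR>L_a+L_c$.

2. Let $J=[\xi-\beta,\xi+\alpha)$. By (H2), $J\subset(D,\min(T,2D+\beta))$. By Lemma 4, a value of $X$ below $J$ rises in steps of $\alpha$ and cannot jump over $J$. A value above $J$ falls by $\beta$ or is reset to $D$. So $X$ enters $J$ after a bounded number of cycles.

On $J$ the map is $X\mapsto X+\alpha$ modulo $\alpha+\beta$. A stretch of $j$ UP and $k$ DOWN cycles contains $nj+mk$ tones, of which $j+k$ are JOINT, and it satisfies $|j\alpha-k\beta|<\alpha+\beta$. This yields (7).

The next $N$ cycle types are constant on each of the arcs cut out by the $N+1$ points $\xi+i\beta$, $\;-1\le i<N$, of the circle. Since the transient is bounded, there are $O(N)$ patterns.

3. The number $\nu$ is rational exactly when $\alpha/\beta$ is, and an eventually periodic pattern has a rational fraction of JOINT tones. By (7), $\nu$ is a nonconstant affine function of $R$ when the other parameters are fixed. Hence it is irrational almost everywhere.

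Suppose all parameters are rational and $j\alpha=k\beta$ for positive integers $j,k$. Then $jL_d+kL_a$ is rational, and so is $\log(\sigma_d^{-j}\sigma_a^{-k})$. This is impossible, since the logarithm of a rational number greater than 1 is irrational.

If $\alpha/\beta$ is rational, every point of $J$ is periodic. ∎

**Remark 5.1 (sharpness).** Under $c-b\ge\theta$, every singular solution locks 1:1 by Lemma 1. For any $\varepsilon>0$, the condition $c-b\ge\theta-\varepsilon$ admits a set of parameters of positive measure on which no singular solution locks at any order.

## 6 Dynamics with finite timescale separation

We return to (2), with a fixed point of $U_{m,n}$ and small $\tau>0$. Put $\lambda=\tau\log(1/\tau)$. Constants depend only on the fixed parameters.

Both drives vanish between tones. So at every onset after the first, $u_A,u_B\le e^{-D/\tau}$ and (5) holds with $x,y\le T-R+O(\tau)$. We take (5) as the definition of the OFF times.

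**Definition 6.1.** A *kick of size $r$* changes each of $x,y$ by at most $r$ at a tone onset. Equivalently, it multiplies each synaptic history by a factor between $e^{-r/\tau_i}$ and $e^{r/\tau_i}$. A tone is *marginal* if
$$|p-T|\le C_0\lambda,\qquad\text{or}\qquad p<T\ \text{ and }\ |x+L_a-p^*|\le C_0\lambda .$$

The constant $C_0$ is fixed by the next lemma, proved in Supplementary Material 8.1. Kicks are always assumed to be small.

**Lemma 6 (validity of the tone map).** *There is $C_0$ such that, for small $\tau$, the units responding to a non-marginal tone are those given by Lemma 2. A unit that does not respond keeps its OFF time exactly. The other OFF times are correct up to $O(\tau)$, except that $X$ in a JOINT tone is correct up to $O(\lambda)$.*

**Lemma 7 (perturbed cycles).** *Let $\tau$ and $r\ge0$ be small, and allow a kick of size $r$ at each onset. After a bounded number of tones, any run of non-marginal tones consists of UP and DOWN cycles. These obey Lemma 4 up to $O(\lambda+r)$, and $X$ stays within $O(\lambda+r)$ of $J$.*

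*Proof.* By Lemma 6, the errors over a bounded number of tones add up to $O(\lambda+r)$. The proof of Lemma 4 compares $X$ with $\xi$ and with $2D+\beta$. Every other inequality that determines a cycle, including those in Lemma 3, holds with a fixed positive margin. The same is true of those that bound the wait for the first JOINT tone.

So Lemma 4 persists, with errors $O(\lambda+r)$ in $X'$, $Y'$ and the two cut points. The argument of Theorem 5(2) then brings $X$ into an $O(\lambda+r)$-neighbourhood of $J$ and keeps it there. ∎

### 6.1 Response rate

**Theorem 8 (response rate).** *Let $\tau$ and $r\ge0$ be small. Consider any solution with kicks of size $r$. Among tones $1,\dots,N$, let $K_N$ be JOINT and $M_N$ be marginal. Then*
$$|K_N-\nu N|\le C\big(1+M_N+(\lambda+r)N\big). \tag{8}$$
*This has two consequences.*

1. *If each kick is uniform on $[-\sqrt\lambda,\sqrt\lambda]^2$ and independent of the past, then for every initial condition, almost surely,*
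$$\limsup_{N\to\infty}|K_N/N-\nu|=O(\sqrt\lambda).$$

2. *For almost every point of $U_{m,n}$, every $\delta>0$ and all small $\tau$, any periodic solution of (2) without marginal tones has a period of at least $\tau^{-1/2+\delta}$ tones.*

*Proof.* The marginal tones cut the sequence into at most $M_N+1$ runs. Consider a run of length $N'$ with $j$ UP and $k$ DOWN cycles after its transient. Lemma 7 gives
$$nj+mk=N'+O(1),\qquad \alpha j-\beta k=O\big(1+(\lambda+r)N'\big).$$
Hence $j+k=\nu N'+O(1+(\lambda+r)N')$. Summing over the runs gives (8).

1. In a marginal tone, one of
$$y+L_c-T,\quad x+L_d-T,\quad x+L_a-T,\quad x+L_a-D,\quad x+L_a-y-L_c-D$$
has modulus at most $C_0\lambda$. Given the past, this has probability $O(\sqrt\lambda)$. The strong law for bounded martingale differences gives $\limsup M_N/N=O(\sqrt\lambda)$. Now use (8).

2. Suppose one period has $N$ tones, of which $K$ are JOINT. Applying (8) over many periods gives $|\nu-K/N|\le C\lambda$. For almost every real $\nu$ and each $\delta'>0$, the Borel–Cantelli lemma gives $|\nu-K/N|\ge\mathrm{const}\cdot N^{-2-\delta'}$ for all $K,N$. By (7) and Fubini's theorem this holds at almost every parameter. The bound on $N$ follows. ∎

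### 6.2 Sensitivity to perturbations

A rotation is neutrally stable, so the corrections of order $\tau$ matter. They are computed in Supplementary Material 8.2. Put
$$\kappa_-=\frac{1}{\tau_i(e^{(R-T-D)/\tau_i}-1)},\qquad \kappa_+=\frac1{\tau_i(e^{mR/\tau_i}-1)} .$$
Condition (H4) says that $(\alpha/\beta-2)\kappa_+>\kappa_-$.

**Lemma 9 (first-order corrections).** *There is $\varepsilon>0$ such that the following holds for small $\tau$. Let tone 0 leave OFF times with $X$ within $\varepsilon$ of $J$ and $D-\varepsilon\le Y\le X+\varepsilon$.*

1. *If $X\ge\xi-\varepsilon$ and tone $m-1$ is SILENT, a DOWN cycle follows, with*
$$X'=X-\beta+\tau g(X-Y)+O(\tau^2),\qquad Y'=D+O(\tau).$$
*Here $g(w)=\mathrm{const}+\log(1-e^{-(w+L_a)/\tau_i})$, so $g'(w)>\kappa_+$ for $-\varepsilon\le w<D+\beta$.*

2. *If $X\le\xi+\varepsilon$ and tone $m-1$ leaves B with OFF time at least $T-\varepsilon$, an UP cycle follows, with*
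$$X'=X+\alpha+\tau f(X)+O(\tau^2),\qquad Y'=X'+O(\tau).$$
*Here $f$ is smooth and $f'>-\kappa_-$.*

**Theorem 10 (no uniformly stable solution).** *Assume (H4) as well. There are $\varepsilon_0,C>0$ such that, for small $\tau$, every solution has the following property. At arbitrarily late onsets, some single kick of size $C\lambda$ changes $s_A$ or $s_B$ by more than $\varepsilon_0$ at a later onset.*

*Proof.* Put $\eta=C_0\lambda$.

*Case 1: infinitely many tones are marginal.* Take one of them.

If $|p-T|\le\eta$, raising $x$ and $y$ by $3\eta$ gives a non-marginal SILENT tone. Lowering both by $3\eta$, or else by $6\eta$, gives a non-marginal tone in which P responds.

Otherwise $p<T-\eta$ and $|x+L_a-p^*|\le\eta$. Then $x+L_d$ exceeds $p$ by a fixed amount, so changing $x$ by $\pm3\eta$ leaves $p$ unchanged. These two kicks give a non-marginal SOLO tone and a non-marginal JOINT tone.

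In both situations, some unit is left with a negative OFF time under one kick and an OFF time above $D/2$ under the other. Its two synaptic values at the next onset differ by at least $e^{-R/\tau_i}(e^{D/(2\tau_i)}-1)$. For small $\varepsilon_0$, one of them is more than $\varepsilon_0$ from the unkicked value.

*Case 2: finitely many tones are marginal.* By Lemma 7 the solution eventually consists of blocks, each an UP cycle followed by a bounded number $k$ of DOWN cycles. An UP cycle leaves $X\ge\xi-\beta+\alpha-O(\lambda)$, and the next one starts from $X\le\xi+O(\lambda)$. Thus
$$k-1\ge\alpha/\beta-2-O(\lambda).$$

Raise $X$ by $\lambda$ at the start of a block. Suppose the synaptic variables of the two solutions stay within $\varepsilon_0$ at all later onsets. The OFF times of the unkicked solution are bounded. So for small $\varepsilon_0$, corresponding OFF times stay within $\varepsilon/2$.

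Let $\Delta$ be the kicked value of $X$ minus the unkicked value. While $\Delta>0$, the same part of Lemma 9 applies to both solutions. For a DOWN cycle, (6) shows that a larger $X$ keeps tone $m-1$ non-marginal and SILENT. For an UP cycle, we use the closeness of the OFF times of B.

Up to errors $O(\tau^2)$, the cycles of a block act as follows:

- The UP cycle multiplies $\Delta$ by at least $1-\tau\kappa_-$.
- The first DOWN cycle preserves $\Delta$, because $X-Y=O(\tau)$ for both solutions.
- Each other DOWN cycle multiplies $\Delta$ by at least $1+\tau\kappa_+$, because $Y=D+O(\tau)$ for both.

By (H4), a block therefore takes $\Delta$ to at least $(1+\kappa\tau)\Delta-O(\tau^2)$, with $\kappa>0$ fixed. Initially $\Delta=\lambda\gg\tau$. Hence $\Delta$ stays positive and grows by a factor of at least $1+\kappa\tau/2$ in each block. This contradicts $\Delta\le\varepsilon/2$. ∎

### 6.3 Patterns missed by the singular limit

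In a marginal tone a unit can respond so briefly that its synapse charges only in part. Such responses generate far more patterns than the $O(N)$ of Theorem 5.

**Theorem 11 (exponentially many patterns).** *At every point of $U_{m,n}$ and for all small $\tau>0$, system (2) has at least $2^{\lfloor N/(m+n)\rfloor}$ response patterns over $N$ consecutive tones, for every $N$. It also has a solution whose fraction of JOINT tones is $1/m>\nu$.*

The proof is in Supplementary Material 8.3. The last statement shows that the term $M_N$ in (8) cannot be dropped.

## 7 Discussion

The three recovery times of the circuit play different roles. The time $L_c$ compares the stored OFF time with the end of a tone. Depending on the result, the stored time is passed on through either $L_a$ or $L_d$. Both routes are translations, and the comparison always selects the one that keeps $X$ in $J$. All the requirements are strict inequalities, which is why the rotation occupies an open set.

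### 7.1 Predictions

Within $U_{m,n}$, the fraction (7) varies continuously with the repetition time and with the lateral input $d$, which encodes pitch difference in [1]. With the other parameters fixed, it does not depend on $c$ or on the tone duration. These only move the comparison point $\xi$. By Theorem 8, the same law holds approximately for small $\tau$ and weak noise.

### 7.2 Limitations

The absence of periodic states is proved for the singular limit only. For $\tau>0$ we do not exclude stable periodic solutions. Theorem 8 bounds their period only when they have no marginal tone, and Theorem 10 shows that under (H4) their stability cannot be uniform in $\tau$.

All results use the Heaviside gain. The region can be narrow: in the example it spans less than 2 ms in $R$. It does not contain the parameters fitted to behavioural data in [1], which satisfy (1).

### 7.3 Conclusion

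For short delays, condition (1) guarantees 1:1 locking in the singular limit. With slow enough inhibition, an arbitrarily small violation permits aperiodic responses from every initial condition. A complete description of this circuit must therefore include states that are not locked to the stimulus.

## References

1. Ferrario A, Rankin J. Auditory streaming emerges from fast excitation and slow delayed inhibition. J Math Neurosci. 2021;11:8. arXiv:2006.14537.
2. Ferrario A, Rankin J. Cascades of periodic solutions in a neural circuit with delays and slow-fast dynamics. Front Appl Math Stat. 2021;7.
3. van Noorden LPAS. Temporal coherence in the perception of tone sequences. PhD thesis, Eindhoven; 1975.
4. Keener JP. Chaotic behavior in piecewise continuous difference equations. Trans Amer Math Soc. 1980;261:589–604.
5. Keener JP, Hoppensteadt FC, Rinzel J. Integrate-and-fire models of nerve membrane response to oscillatory input. SIAM J Appl Math. 1981;41:503–517.
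6. Granados A, Krupa M. Firing-rate, symbolic dynamics and frequency dependence in periodically driven spiking models: a piecewise-smooth approach. arXiv:1310.1216.
7. Knight BW. Dynamics of encoding in a population of neurons. J Gen Physiol. 1972;59:734–766.
8. Feely O, Chua LO. The effect of integrator leak in Σ-Δ modulation. IEEE Trans Circuits Syst. 1991;38:1293–1305.
9. Morse M, Hedlund GA. Symbolic dynamics II. Sturmian trajectories. Amer J Math. 1940;62:1–42.
10. an der Heiden U, Mackey MC. The dynamics of production and destruction: analytic insight into complex behavior. J Math Biol. 1982;16:75–101.
11. Levi M. Qualitative analysis of the periodically forced relaxation oscillations. Mem Amer Math Soc. 1981;32(244).

## 8 Supplementary Material

### 8.1 Proof of Lemma 6

Below, $\kappa$ denotes positive constants. No constant depends on $C_0$, which is chosen large at the end. We use two facts.

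**(F1)** A synaptic variable never falls below its free decay (5). In particular, the drive of Q is off for $t<x+L_a$.

**(F2)** While a drive is on, $u$ and $s$ exceed any fixed level below 1 within time $O(\tau)$. By (4), $s$ then stays above $\sigma_c+\kappa$ for the rest of the tone. Within time $O(\lambda)$ we have $u\ge1-\tau^2$ and $s=1-O(\tau)$.

Suppose $0\le t\le p-\tau$ and no drive has yet been on. Then both inputs are at most $\theta-\kappa\tau+ae^{-D/\tau}<\theta$. By continuity, no drive is on before $p-\tau$. This settles the SILENT case.

Now let $p<T-C_0\lambda$. The delayed synaptic variables decay freely until $p+D-\tau$. So on $[p,p^*-\tau]$ one drive is on without any excitation. If it is that of Q, the drive of P follows within $O(\tau)$, since $a+c-b>\theta$. Thus (F2) applies to P, and the drive of Q is off from $p^*+O(\tau)$ onwards.

*SOLO case.* Here $x+L_a>p^*+C_0\lambda$, so by (F1) the drive of Q is never on. Since $y+L_c\le p$, the drive of P is on throughout $[p,T]$. Hence $X=T+O(\tau)$ and $Y=y$.

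*JOINT case.* Here $q<p^*-C_0\lambda$. On $[q+O(\lambda),p^*-\tau]$ the input of Q is at least $\theta+\kappa\tau-a\tau^2>\theta$. So (F2) applies to Q, and $Y=p^*+O(\tau)$.

The drive of P stays on until $q^*-\tau$. If $y+L_c\le p$, this is because $s_Q(t-D)$ decays freely until $q+D-\tau$. Otherwise $q=p$, and it was shown above.

The drive of P is off from $q^*+O(\lambda)$ onwards. Indeed, either the tone has ended by then, or $u_Q\le\tau$ and $s_Q(t-D)>\sigma_c+\kappa$. Hence $X=q^*+O(\lambda)$. ∎

### 8.2 Proof of Lemma 9

Let $\ell=-\log(1-\theta)$. Suppose a drive switches on at $t_0$, when $u$ is exponentially small. Solving (2) gives, for bounded $v\ge0$,
$$s\big(t_0+\tau(\ell+v)\big)=1-\big(1-s(t_0)\big)e^{-v}+O(\tau). \tag{9}$$

After a drive has been on for a time of order one, $u$ and $s$ are exponentially close to $1$ and $(1+\tau/\tau_i)^{-1}$. If the drive then switches off at $t_1$, the resulting OFF time is
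$$t_1+\tau\big(\log(1/\theta)-1\big)+O(\tau^2). \tag{10}$$

Each threshold crossing below is transversal. The slow ones have nonzero slope in $t$ and exponentially small errors. The fast ones have nonzero slope in $t/\tau$ and errors $O(\tau)$. All are therefore located up to $O(\tau^2)$. We take $\varepsilon$ smaller than the margins in Lemmas 3 and 4.

*1. DOWN cycle.* Tone $m$ has $x=X-mR$, $y=Y-mR$, $p=0$ and $q=X-D-\beta\in(0,D)$. The drive of P is on from time 0. The drive of Q switches on at $q+O(\tau^2)$, and
$$s_Q(q)=e^{-(X-Y+L_a)/\tau_i}<\sigma_c .$$
It switches off at $D+O(\tau)$, as $s_P(t-D)$ rises through $\sigma_a$. So $u_Q$ is exponentially small at time $q+D<T$.

The drive of P therefore switches off when $s_Q(t-D)$ reaches $\sigma_c$. By (9) this happens at
$$q+D+\tau\Big(\ell+\log\frac{1-s_Q(q)}{1-\sigma_c}\Big)+O(\tau^2).$$
Now (10) gives the formula for $X'$. The bound on $g'$ follows from $w+L_a<mR$.

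*2. UP cycle.* By (6) and (F1), A does not respond to tone $m-1$. Tones $m,\dots,n-1$ are non-marginal and follow Lemma 3. So tone $n$ has $x=X-nR$, $y=T-R+O(\tau)$ and $p=X-D+\alpha\in(0,T-D)$. Put
$$h=e^{-(p+R-T-D)/\tau_i},\qquad \mu=\frac{a+c-\theta-bh}{a}.$$
Then $s_Q(p-D)=h+O(\tau)$. We have $\mu>0$ by (H1), and $\mu<1$ because $h>\sigma_c$.

The drive of Q switches on at $p+O(\tau^2)$. The drive of P follows when $1-u_Q=\mu+O(\tau)$, that is, at $p+\tau\log(1/\mu)+O(\tau^2)$.

Write $t=p+D+\tau(\ell+v)$. For bounded $v\ge\log(1/\mu)$, formula (9) gives
$$s_Q(t-D)=1-(1-he^{-D/\tau_i})e^{-v}+O(\tau),$$
$$s_P(t-D)=1-\mu^{-1}(1-e^{-L_d/\tau_i})e^{-v}+O(\tau).$$

Since $a+c-b>\theta$, the drive of Q switches off first. It does so when $s_P(t-D)$ reaches $\sigma_a$, at $e^v=E+O(\tau)$, where
$$E=\frac{1-e^{-L_d/\tau_i}}{\mu(1-\sigma_a)}>\frac1\mu .$$
Afterwards $u_Q=Ee^{-v}+O(\tau)$, and the input of P is
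$$c-b+We^{-v}+O(\tau),\qquad W=aE+b(1-he^{-D/\tau_i}).$$
It falls through $\theta$ at $e^v=W/(\theta+b-c)+O(\tau)$. Both drives then stay off, by the monotone fall of their inputs and (F2).

By (10), $X'$ has the stated form with $f=\mathrm{const}+\log W$, and $Y'=X'+O(\tau)$. The second term of $W$ is positive and increases with $X$, while $E$ decreases. Using $a+c-\theta>b$ and $p>0$, we obtain
$$f'\ge\frac{E'}{E}=-\frac{bh}{\tau_i(a+c-\theta-bh)}>-\frac{h}{\tau_i(1-h)}>-\kappa_- . \qquad ∎$$

### 8.3 Proof of Theorem 11

Fix a small $\delta>0$. Consider a family of solutions indexed by a compact interval. Call it *crossing* after a given tone if:

- the state $(x,y,u_A,u_B)$ at the next onset depends continuously on the index;
- $D-\delta\le Y\le X+\delta$;
- $X$ stays in $[\xi-\delta,\xi+\delta]$ and runs from one endpoint to the other.

We can prescribe such a family as initial data. Number the given tone 0.

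*Step 1: a partial response.* Tones $1,\dots,m-2$ are SILENT. In tone $m-1$ the drive of A is never on, by (6) and (F1). Since $u_A$ is exponentially small, the input of B increases strictly. The drive of B is therefore on during a final part of the tone, possibly empty, whose length is continuous in the index.

The resulting OFF time $Z$ of B is continuous too. By Lemma 6 it runs from $T+O(\tau)$, at $X=\xi-\delta$, to $Y-(m-1)R$, at $X=\xi+\delta$.

In tone $m$, the quantity $y+L_c=Z-R+L_c$ thus runs from above $T$ to below 0. It is negative whenever B did not respond. Pass to a subinterval on which $p=y+L_c$ stays in, and runs across,
$$[\,\xi-\beta-D+2\delta,\ T-D-\delta\,].$$
There B has responded to tone $m-1$, and $x+L_a=X-D-\beta\le p-\delta$. So tone $m$ is non-marginal and JOINT, with $q=p$, and both new OFF times are $p+D+O(\lambda)$.

We call these $m$ tones a GRAZE cycle. The values of $X'$ after it cover
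$$I=[\,\xi-\beta+3\delta,\ T-2\delta\,].$$

*Step 2: continuity.* In the JOINT tone of a GRAZE cycle, the input of P rises strictly through $\theta$ near $p$. The input of Q then rises strictly through $\theta$ with $u_P$. One delay later the input of Q falls strictly through $\theta$, followed by that of P, as in Section 8.2. These four crossings are transversal and distinct. So the solution is unique and depends continuously on the state.

The same holds for non-marginal UP and DOWN cycles. Their JOINT tones have the transversal crossings of Section 8.2, and tone $m-1$ is covered by Step 1. In their remaining tones each drive is constant.

*Step 3: branching.* For small $\delta$, the interval $I$ contains the $2\delta$-neighbourhood of $\xi$. So one subfamily is crossing immediately after the GRAZE cycle.

If $\beta\le\alpha$, then $I$ also contains the $2\delta$-neighbourhood of $\xi+\beta$. A further DOWN cycle then gives a second crossing subfamily. If $\beta>\alpha$, we use $\xi-\alpha$ and an UP cycle instead.

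Every crossing family can thus be continued in two ways, each taking at most $m+n$ tones. By nested compact intervals, every infinite sequence of choices is realized.

A GRAZE cycle differs in its pattern from a DOWN cycle at tone $m-1$, and from an UP cycle at tone $m$. So sequences that differ among their first $j$ choices have different patterns within $j(m+n)$ tones. This proves the lower bound.

The solution made only of GRAZE cycles has one JOINT tone in every $m$, and $1/m>\nu$ by (7). ∎
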